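# Sharpness of the $n^{-3/2}$ Coverage Error of Bartlett-Corrected Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Lam showed that adjusting the ball size in divergence-based distributionally robust optimization (DRO) gives confidence intervals for von Mises functionals with coverage error $O(n^{-3/2})$, provided that an Edgeworth expansion is valid. For smooth functions of means, Bartlett correction classically achieves $O(n^{-2})$. We show that this better rate does not extend to general functionals. We construct a class of $V$-statistics, with bounded kernels and first-order influence functions having bounded densities, on which the worst-case coverage error of the corrected interval is exactly of order $n^{-3/2}$. The lower bound holds for every smooth divergence, every level, and every smooth plug-in adjustment of the ball size. A single kernel attains it along a subsequence, up to a factor that tends to zero arbitrarily slowly. For the matching upper bound we prove the required Edgeworth expansion, under moment conditions, Cramér's condition, and boundedness and non-degeneracy conditions on the first two influence functions.

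## 1 Introduction

We study two-sided confidence intervals (CIs) for a functional $\psi(P_0)$, given i.i.d. observations $X_1,\dots,X_n$ from $P_0$ with empirical distribution $\hat P$. Divergence-based DRO takes as endpoints the optimal values $\psi_{\max}$ and $\psi_{\min}$ of

$$
\sup_{L\ge0}\ /\ \inf_{L\ge 0}\ \psi(\hat PL)\qquad\text{subject to}\qquad \hat E\phi(L)\le \frac{r^2}{2n},\quad \hat EL=1. \tag{1}
$$

Here $\hat E$ is expectation under $\hat P$, the distribution $\hat PL$ puts mass $L_i/n$ on $X_i$, and $\phi''(1)=1$. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. The radius $r=z$ gives asymptotic coverage $1-\alpha$.

He and Lam (2021) found a correction of $r$ that reduces the coverage error from $O(n^{-1})$ to $O(n^{-3/2})$ for general von Mises functionals. Their theorem assumes the validity of an Edgeworth expansion. One might also expect their rate to be conservative. The $n^{-3/2}$ terms of a formal expansion cancel between the two endpoints, and for smooth functions of means this cancellation yields $O(n^{-2})$ (DiCiccio et al., 1991).

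Our main result is that their rate cannot be improved in general. We specify a neighborhood $\mathcal H$ of the Wilcoxon kernel such that, for the functionals $\psi_h(P)=\iint h\,dP\,dP$, the corrected interval satisfies

$$
c\,n^{-3/2}\le\sup_{h\in\mathcal H}\big|P\big(\psi_h(P_0)\in[\psi_{\min},\psi_{\max}]\big)-(1-\alpha)\big|\le C\,n^{-3/2} \tag{2}
$$

for all large $n$. The lower bound holds for every smooth divergence, including that of empirical likelihood (EL), and it survives any finite number of further plug-in corrections. Moreover, for any $\gamma_n\to0$, some fixed $h\in\mathcal H$ has error at least $\gamma_nn^{-3/2}$ for infinitely many $n$.

The obstruction is arithmetic. If a kernel $k$ is integer valued, then $n^2\psi_k(\hat P)$ is an integer with standard deviation of order $n^{3/2}$, so it has atoms of size $n^{-3/2}$. This alone gives no lower bound. The DRO endpoints also contain an estimated standard error, whose fluctuations span on the order of $n$ lattice spacings. We therefore run the DRO expansion backwards, and find a kernel whose *upper endpoint* equals $\psi_k(\hat P)$ up to a constant and a noise of order $n^{-2}$. This noise includes the estimation error of the Bartlett factor and is comparable to one lattice spacing. We show that the kernel can be tuned so that the noise does not erase the lattice, and that the lower endpoint cannot compensate.

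The upper bound in (2) comes from a general theorem that replaces the Edgeworth assumption of He and Lam by conditions on influence functions. Under a von Mises expansion with all moments finite and Cramér's condition, infinite rank of the second-order influence function gives error $O(n^{-3/2+\epsilon})$. Boundedness together with rank and small-ball conditions gives $O(n^{-3/2})$.

Section 2 reviews related work. Section 3 presents the upper bound and Section 4 the lower bound. Sections 5 and 6 contain the respective technical developments. The Appendix verifies the examples and proves the technical lemmas.

## 2 Literature Review

### 2.1 DRO and Bartlett Correction

Divergence balls were developed as uncertainty sets by Ben-Tal et al. (2013). Lam and Zhou (2017) and Duchi et al. (2021) obtained asymptotically exact CIs from them through duality with EL (Owen, 1988). DiCiccio et al. (1991) proved that EL is Bartlett correctable in the smooth function model, and Corcoran (1998) treated other divergences. The rate $O(n^{-2})$ in that model rests on the expansions of Bhattacharya and Ghosh (1978) and the parity argument of Barndorff-Nielsen and Hall (1988). The closest work to ours is He and Lam (2021). We use their correction and their fixed point method for expanding the optimal values.

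### 2.2 Edgeworth Expansions for Symmetric Statistics

For $U$-statistics of degree two, Callaert et al. (1980) and Bickel et al. (1986) obtained remainder $o(n^{-1})$, the latter under an eigenvalue condition. For general symmetric statistics, Bentkus et al. (1997) obtained $O(n^{-1})$ under Cramér's condition. Götze and Bloznelis (2021) obtained $O(n^{-1-\nu})$ for a small $\nu<1/600$, under weaker moment and non-degeneracy conditions than ours. Our upper bound carries the method of Bickel et al., which uses the symmetrization of Götze (1979), to frequencies of order $n^{3/2}$.

The idea of hiding a lattice behind a continuously distributed linear part is due to Götze and van Zwet; see Theorem 1.4 of Bentkus et al. (1997). Their example is a statistic with a low-rank kernel that depends on $n$, and it produces an error of order $n^{-1}$. Our example lies in a class where that effect is excluded. It also has to withstand self-normalization, an estimated radius, and cancellation between two endpoints at a prescribed level.

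## 3 Coverage Expansion for von Mises Functionals

Let $\mathbb G=\sqrt n(\hat P-P_0)$. For a kernel $K$ of $l$ variables and a signed measure $\mu$, write $K[\mu]=\int K\,d\mu^{\otimes l}$. We call $K$ *admissible* if $K(X_{i_1},\dots,X_{i_l})$ has all moments for every choice of indices, repetitions allowed. We call it *centered* if integrating any one argument against $P_0$ gives zero. Centering $K$ does not change $K[\mathbb G]$. A kernel of two variables also acts as an operator on $L^2(P_0)$, with singular values $s_1(K)\ge s_2(K)\ge\cdots$.

An event is *negligible* if its probability is $O(n^{-D})$ for every $D$. We write $Y_n=O_\prec(a_n)$ if $\{|Y_n|>n^\epsilon a_n\}$ is negligible for every $\epsilon>0$.

**Assumption 1.** $\phi$ is convex and lower semicontinuous on $[0,\infty)$ and infinitely differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$.

**Assumption 2.** There are symmetric, centered, admissible kernels $IF_1,\dots,IF_4$ such that
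$$
\psi^\circ(Q):=\psi(P_0)+\sum_{j=1}^4\frac1{j!}IF_j[Q-P_0]
$$
satisfies $\sup_L|\psi(\hat PL)-\psi^\circ(\hat PL)|=O_\prec(n^{-5/2})$. The supremum is over the feasible set of (1) with $r=2z$.

**Assumption 3.** For some $c>0$ and all real $s$, $|Ee^{isIF_1(X_1)}|\le1-c\min(s^2,1)$.

Assumption 1 covers the KL, reverse KL and $\chi^2$ divergences. Assumption 2 is a differentiability and moment requirement. Assumption 3 is Cramér's condition, and it implies $\sigma^2:=E\,IF_1(X_1)^2>0$.

We consider radii of the form

$$
r_n=z+\frac bn+\frac{b'+\dot b[\mathbb G]}{n^{3/2}}+O_\prec(n^{-2}), \tag{3}
$$

where $b,b'$ are constants and $\dot b$ is an admissible function of one variable. Let $A$ be twice the second polynomial in the formal Edgeworth expansion of the signed root, which is defined in Section 5.2. He and Lam (2021, Theorem 4) give $A$ in closed form. Their correction is $r_n^2=z^2-zA(z)/n$, with $A(z)$ either known or estimated by plug-in. It corresponds to $b=-A(z)/2$ and $b'=0$.

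**Theorem 4.** *Let Assumptions 1–3 and (3) hold, and define $\Delta_n$ by*
$$
P(\psi_{\min}\le\psi(P_0)\le\psi_{\max})=1-\alpha+n^{-1}\{A(z)+2b\}\Phi'(z)+\Delta_n .
$$

*(a) If $IF_2$ has infinite rank, then $\Delta_n=O(n^{-3/2+\epsilon})$ for every $\epsilon>0$.*

*(b) There is an absolute integer constant $p_*$ with the following property. Suppose that $IF_1$ and $IF_2$ are bounded, that $s_{p_*}(IF_2)>0$, and that for some $M$ and $C$,*

$$
\sup_{f\in L^2(P_0)}P\Big(\Big\|\sum_{j=1}^MIF_2(\cdot,X_j)-f\Big\|_{L^2(P_0)}\le u\Big)\le Cu^{p_*}\qquad(0<u<1). \tag{4}
$$

*Then $\Delta_n=O(n^{-3/2})$. This bound is uniform over any family for which the hypotheses hold with common constants.*

Adding noise is a classical remedy for lattice effects (e.g., Lahiri, 1993). Here a very small amount suffices.

**Corollary 1.** *In the setting of Theorem 4(a), let $b=-A(z)/2$ and $b'=0$, and let $\zeta$ be an independent standard normal variable. Then the radius $r_n+n^{-5/4}\zeta$ gives coverage error $O(n^{-2+\epsilon})$ for every $\epsilon>0$.*

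### 3.1 Examples

**Example 1: $V$-statistics.** Let $\psi(Q)=h[Q]$ for an admissible kernel $h$ of any degree. Write $IF_j(\cdot\,;Q)$ for its influence functions, centered under $Q$, and put $\sigma(Q)^2=\int IF_1(\cdot\,;Q)^2dQ$. A *moment functional* is a polynomial in $1/\sigma(Q)$ and in finitely many integrals, against product powers of $Q$, of products of the $IF_j(\cdot\,;Q)$. In particular, $A(z)$ is a moment functional evaluated at $P_0$.

**Proposition 1.** *Such a $\psi$ satisfies Assumption 2. If $\sigma>0$, then every moment functional $B$ has, for every $J$, an expansion*

$$
B(\hat P)=B(P_0)+\sum_{l=1}^{J-1}n^{-l/2}B_l[\mathbb G]+O_\prec(n^{-J/2}), \tag{5}
$$

*where $B_l$ is an admissible kernel of $l$ variables.*

Thus, for $V$-statistics, both the theoretical and the estimated correction have the form (3).

**Example 2: A neighborhood of the Wilcoxon kernel.** Let $P_0$ be the product of uniform distributions on $[0,1]^{\mathbb N}$, with coordinates $x^{(1)},x^{(2)},\dots$. By splitting binary digits, one may equally take the data to be uniform on $[0,1]$. For a bounded symmetric kernel $h$ of two variables, put $g_h(x)=\int h(x,y)\,dP_0(y)$ and
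$$
\|h\|_*=\sup|h|+\mathrm{Lip}(g_h),
$$
where $\mathrm{Lip}$ is the Lipschitz constant in the first coordinate, uniformly over the others. Let
$$
h_0(x,y)=1\{x^{(1)}+y^{(1)}>1\},\qquad\mathcal H=\{h:\|h-h_0\|_*\le\rho\}.
$$

**Proposition 2.** *For sufficiently small $\rho\in(0,1/2)$, the functionals $\psi_h(Q)=h[Q]$, $h\in\mathcal H$, satisfy Assumptions 2 and 3 and the conditions of Theorem 4(b) with common constants. Moreover, $g_h(X_1)$ has a density bounded by $2$.*

We fix such a $\rho$ from now on. Propositions 1 and 2 are proved in Appendix A.

## 4 Lower Bound on the Coverage Error

A *Bartlett-type rule* assigns to each $h\in\mathcal H$ a radius that satisfies (3) uniformly in $h$. Its coefficients $b_h,b'_h,\dot b_h$ must be bounded and Lipschitz in $h$, with the supremum norm on both sides. The rule may use knowledge of $P_0$.

On $\mathcal H$, the coefficients in (5) are bounded and Lipschitz in this sense. Bartlett-type rules therefore include the uncorrected radius and both corrections of He and Lam. They also include every radius $z+\sum_{j=2}^Jn^{-j/2}B^{(j)}(\hat P)$ in which the $B^{(j)}$ are moment functionals.

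Let $\mathcal E_n(h)$ denote the absolute coverage error for $\psi_h(P_0)$.

**Theorem 5.** *Fix $\alpha\in(0,1)$, a divergence satisfying Assumption 1, and a Bartlett-type rule.*

*(a) There are $c>0$ and kernels $h_n\in\mathcal H$ with $\|h_n-h_0\|_*=O(n^{-1/2})$ such that $\mathcal E_n(h_n)\ge cn^{-3/2}$ for all large $n$.*

*(b) For every positive sequence $\gamma_n\to0$, there is a fixed $h\in\mathcal H$ such that $\mathcal E_n(h)\ge\gamma_nn^{-3/2}$ for infinitely many $n$.*

Combining part (a) with Theorem 4(b) and Proposition 2 determines the rate.

**Corollary 2.** *Under Assumption 1, the theoretical and the estimated corrections of He and Lam both satisfy (2).*

Some restriction on the rule is needed, since Corollary 1 shows that randomization can remove the obstruction. The kernels in Theorem 5 depend on the level, the divergence and the rule. They are also discontinuous, and we do not determine the rate for smooth kernels.

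## 5 Technical Developments for the Coverage Expansion

### 5.1 Technical Lemmas

The first lemma extends the expansion of He and Lam (2021, Theorem 3) by one order and makes it uniform in the radius.

**Lemma 6.** *Let Assumption 1 hold, and let $\psi^\circ$ be as in Assumption 2 with $\sigma>0$. There are moment functionals $C_1=\sigma(\cdot),C_2,C_3,C_4$ of $\psi^\circ$ such that, simultaneously for $r\in[z/2,2z]$, the maximum and minimum of $\psi^\circ$ in (1) are $\Gamma(\pm r/\sqrt n)+O_\prec(n^{-5/2})$, where*
$$
\Gamma(t)=\psi^\circ(\hat P)+\sum_{j=1}^4C_j(\hat P)t^j .
$$
*In the integrals defining $C_j$, no influence function has a repeated argument.*

A *polynomial statistic* of degree at most $l$ is a finite sum of terms $K[\mathbb G]$, with $K$ admissible and having at most $l$ variables. Its moments are bounded in $n$, by (14) below. A *standard statistic* has the form
$$
T=S+n^{-1/2}T_1+n^{-1}T_2+n^{-3/2}T_3,\qquad S=g[\mathbb G],
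$$
where $g$ is a centered admissible function, the $T_j$ are polynomial statistics, and $T_1$ has degree at most two. The *quadratic kernel* of $T$ is the symmetric centered kernel of the degree-two part of $T_1$. Kernels may depend on $n$ and on other parameters, provided that their degrees and moment bounds are uniform.

**Lemma 7.** *Let $Eg(X_1)^2=1$, and let $K$ be an admissible kernel of $l$ variables. For $|t|\le n^{1/10}$,*
$$
E\big[K[\mathbb G]e^{itS}\big]=e^{-t^2/2}\sum_{j=0}^3n^{-j/2}Q_j(it)+O(n^{-2}e^{-t^2/4}).
$$
*Here $Q_j$ is a real polynomial with the parity of $l+j$, and $\deg Q_0\le l$. When $l=0$, the remainder has an extra factor $|t|$.*

We use this lemma together with Taylor's formula. For a polynomial statistic $I$,

$$
E[Ie^{itT}]=\sum_{j=0}^5\frac{(it)^j}{j!}E\big[I(T-S)^je^{itS}\big]+O(t^6n^{-3}). \tag{6}
$$

**Lemma 8.** *Let $T$ be standard with quadratic kernel $K$, let $I$ be a polynomial statistic, and let $D,\epsilon>0$. There is an integer $p$, depending only on $D$, $\epsilon$ and the degrees, such that $E[Ie^{itT}]=O(n^{-D})$ uniformly in each of the following ranges:*

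1. *$n^{1/10}\le|t|\le n^{3/4}$, if $g$ satisfies the inequality in Assumption 3;*
2. *$n^{3/4}\le|t|\le n^{3/2-\epsilon}$, if $s_p(K)$ is bounded away from zero;*
3. *$n^{7/5}\le|t|\le cn^{3/2}$ for some $c>0$, if $K$ is bounded and satisfies (4) with exponent $p$.*

The last lemma is a local limit theorem at a scale slightly above $n^{-3/2}$.

**Lemma 9.** *Let $T$ be standard, with $g$ and $K$ independent of $n$. Suppose that $g$ has unit variance and satisfies Cramér's condition, and that $K$ has infinite rank. Let $I$ be a polynomial statistic of degree at most $l$ with kernels independent of $n$. Then there is a polynomial $\pi_I$ of degree at most $l$, with $\int\pi_I\Phi'=\lim EI$, such that*
$$
u_n^{-1}E\Big[I\,\chi\Big(\frac{T-x_n}{u_n}\Big)\Big]\to\pi_I(x)\Phi'(x)\int\chi
$$
*whenever $x_n\to x$, $u_n\asymp n^{-11/8}$, and $\chi$ is smooth with compact support.*

Lemmas 6–9 are proved in Appendix B.

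### 5.2 Proofs of Theorem 4 and Corollary 1

Let $V=\{\psi^\circ(\hat P)-\psi(P_0)\}/\sigma(\hat P)$, which is $O_\prec(n^{-1/2})$. Series reversion gives moment functionals $d_2,d_3,d_4$ such that the *signed root*
$$
R=\sqrt n\Big(V+\sum_{j=2}^4d_j(\hat P)V^j\Big)
$$
satisfies $\Gamma(-R/\sqrt n)=\psi(P_0)+O_\prec(n^{-5/2})$. Outside a negligible event, $\Gamma'\ge\sigma/2$ on $|t|\le n^{-1/4}$. By Assumption 2 and Lemma 6, again outside a negligible event,

$$
\{|R|\le r_n-n^{-2+\epsilon}\}\subset\{\psi_{\min}\le\psi(P_0)\le\psi_{\max}\}\subset\{|R|\le r_n+n^{-2+\epsilon}\}. \tag{7}
$$

By (5), $R=T+O_\prec(n^{-2})$, where $T$ is standard with $g=IF_1/\sigma$, and $T_j=K_{j+1}[\mathbb G]$ for a kernel of exactly $j+1$ variables. The quadratic kernel is
$$
K(x,y)=\frac{IF_2(x,y)}{2\sigma}+g(x)f(y)+f(x)g(y),
$$
where $f$ is a linear combination of $g$, $g^2-1$ and $\int IF_2(\cdot,y)g(y)\,dP_0(y)$. Hence $s_p(K)\ge s_{p+2}(IF_2)/(2\sigma)$.

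In case (b), the last two terms of $K$ contribute to $\sum_{j\le M}K(\cdot,X_j)$ an element of a bounded subset of a fixed plane. Covering this subset by $O(u^{-2})$ balls of radius $u$ shows that $K$ satisfies (4) with exponent $p_*-2$. We define $p_*=p+2$, with $p$ from Lemma 8 for $I=1$, $D=2$, $\epsilon=1/10$ and degrees at most four.

Lemma 7 and (6) give a function $\Psi=\Phi+\sum_{j=1}^3n^{-j/2}p_j\Phi'$, with polynomials $p_j$, whose Fourier–Stieltjes transform satisfies

$$
\int_{|t|\le n^{1/10}}\big|Ee^{itT}-\widehat\Psi(t)\big|\frac{dt}{|t|}=O(n^{-2}). \tag{8}
$$

Since $T_j$ is homogeneous of degree $j+1$, the parity statement in Lemma 7 shows that $p_1,p_3$ are even and $p_2$ is odd. The expansion in Lemma 7 can be differentiated in $t$, because the lemma also applies to $S^mK[\mathbb G]$. Thus $\Psi$ matches each moment of $T$ up to $O(n^{-2})$. It is therefore the formal Edgeworth expansion, and $A=2p_2$.

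Put $T^\pm=T\pm n^{-3/2}\dot b[\mathbb G]$. These statistics satisfy (8) with
$$
\Psi^\pm(x)=\Psi(x)\mp n^{-3/2}E[g\dot b]\,x\Phi'(x).
$$
Apply Esseen's smoothing inequality (Petrov, 1975, Chapter V), with cutoff $n^{3/2-\epsilon}$ in case (a) and $cn^{3/2}$ in case (b). By (8) and Lemma 8, the distribution function of $T^\pm$ differs uniformly from $\Psi^\pm$ by $O(n^{-3/2+\epsilon})$ in case (a) and by $O(n^{-3/2})$ in case (b).

By (3) and (7), up to negligible terms, the coverage lies between two values of $P(T^-\le x)-P(T^+<-x)$, both with $x=z+b/n+b'n^{-3/2}+O(n^{-2+\epsilon})$. Finally,

$$
\Psi^-(x)-\Psi^+(-x)=2\Phi(x)-1+n^{-1}A(x)\Phi'(x). \tag{9}
$$

Expanding at $z$ proves Theorem 4. Every bound used depends only on the constants in the hypotheses.

For Corollary 1, the noise multiplies the characteristic functions of $T^\pm$ by $\exp(-t^2n^{-5/2}/2)$. This preserves (8) and makes the frequencies above $n^{11/8}$ negligible. The distribution functions are then within $O(n^{-2})$ of $\Psi^\pm$, and (7) and (9) give the claim. ∎

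## 6 Technical Developments for the Lower Bound

### 6.1 The Roadmap

We call a bounded symmetric kernel $h$ *regular* if it depends on finitely many coordinates and
$$
\int|h(x,y)-h(x',y)|\,dP_0(y)\le C|x^{(1)}-x'^{(1)}|
$$
whenever $x$ and $x'$ differ only in the first coordinate. A regular kernel has $\|h\|_*<\infty$.

Write $k\circ k$ for the operator square of $k$, and put
$$
k^*(x,y)=(k\circ k)(x,y)+\{g_k(x)+g_k(y)\}k(x,y).
$$
A *lattice kernel* is a regular $k$ with $\|k-h_0\|_*<\rho$ that has two further properties. It takes values in $\delta\mathbb Z$ for some $\delta>0$, and every nontrivial linear combination of $k$ and $k^*$ has infinite rank.

Theorem 5 follows from two facts. The first is that lattice kernels are plentiful.

**Lemma 10.** *The kernel $h_0$ is a lattice kernel. Every regular $h$ with $\|h-h_0\|_*<\rho$ is a $\|\cdot\|_*$-limit of lattice kernels.*

The second is that a bad kernel lies near each of them.

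**Proposition 3.** *In the setting of Theorem 5, let $k$ be a lattice kernel. There is $c>0$ such that, for all large $n$, some regular $h_n$ with $\|h_n-k\|_*=O(n^{-1/2})$ has the following property: every $h\in\mathcal H$ with $\sup|h-h_n|\le n^{-3}$ satisfies $\mathcal E_n(h)\ge cn^{-3/2}$.*

To prove the proposition, we first build a kernel whose upper endpoint is a lattice variable plus bounded noise. We then show that a localized Fourier coefficient at the lattice frequency is large for the upper endpoint and small for the lower one. Sliding the target across the lattice converts this difference into a coverage error. Lemma 10 is proved in Appendix B.

### 6.2 Proof of Proposition 3

Throughout, $\tau=n^{-1/2}$ and $\omega=n^{1/8}$. For a function $f$, let $f^\oplus(x,y)=\{f(x)+f(y)\}/2$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\int\chi=1$, and let
$$
w(s)=e^{2\pi is}\chi(s/\omega).
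$$

#### 6.2.1 Inverting the DRO expansion

Let $\sigma(h;Q)$ and $C_j(h;Q)$ be the functionals of Lemma 6 for $\psi_h$. Write the expansion (5) of $\sigma(k;\cdot)$ as
$$
\sigma(k;\hat P)=\sigma_0+\tau\sigma_1[\mathbb G]+\tau^2\sigma_2[\mathbb G]+\cdots,
$$
with symmetric centered kernels. From
$$
\tfrac14\sigma(k;Q)^2=\iiint k(x,y)k(x,y')\,dQ^{\otimes3}-\psi_k(Q)^2
$$
we obtain

$$
\sigma_2=\frac2{\sigma_0}\{k^*-2\psi_k(P_0)k\}+(\text{a kernel of finite rank}). \tag{10}
$$

Set $k_1=-z(\sigma_1^\oplus+\sigma_2)$. Let $\ell$ be the centered first-order influence function at $P_0$ of
$$
Q\mapsto z\,\frac{d}{dv}\sigma(k+vk_1;Q)\Big|_{v=0}+z^2C_2(k;Q).
$$
For a centered real trigonometric polynomial $a$ in finitely many coordinates, define
$$
h_{n,a}=k+\tau k_1-\tau^2\ell^\oplus+\tau^3\delta\,a^\oplus .
$$

The kernels $k_1$ and $\ell^\oplus$ are linear combinations of integrated products of factors $k(v,v')$, in which $v$ and $v'$ are distinct variables. Telescoping these products shows that both kernels are regular. Thus $h_{n,a}$ is regular and lies in $\mathcal H$ for large $n$. Since the added kernels are built from centered ones, $\psi_{h_{n,a}}(P_0)=\psi_k(P_0)$.

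Let $h=h_{n,a}$ and $t=\tau r_n$. By the definition of a Bartlett-type rule,
$$
t=z\tau+b_h\tau^3+\tau^4\{b'_h+\dot b_k[\mathbb G]\}+O_\prec(\tau^5),\qquad b_h=b_k+O(\tau).
$$
Write $\doteq$ for equality up to a deterministic term and $O_\prec(\tau^5)$. Taylor expansion gives
$$
\begin{aligned}
\psi_h(\hat P)&\doteq\psi_k(\hat P)-z\tau^2\sigma_1[\mathbb G]-z\tau^3\sigma_2[\mathbb G]-\tau^3\ell[\mathbb G]+\tau^4\delta\,a[\mathbb G],\\
\sum_{j=1}^4t^jC_j(h;\hat P)&\doteq z\tau^2\sigma_1[\mathbb G]+z\tau^3\sigma_2[\mathbb G]+\tau^3\ell[\mathbb G]+\tau^4\delta\,\xi .
\end{aligned}
$$
In the second line, each term has a factor $\tau$ from $t$ and one more for each integration against $\mathbb G$. Hence $\xi$ is a polynomial statistic of degree at most three. Its kernels do not depend on $n$ or $a$, because $a$ and $b_h-b_k$ enter at order $\tau^4$ only through deterministic terms.

For the maximum, the terms in $\sigma_1$, $\sigma_2$ and $\ell$ cancel. For the minimum, $t$ changes sign, and the terms in $\sigma_1$ and $\sigma_2$ double. Let
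$$
N=\delta^{-1}\sum_{i,j}k(X_i,X_j)\in\mathbb Z .
$$
By Lemma 6, the quantities $n^2\delta^{-1}\{\psi_{\max}-\psi_h(P_0)\}$ and $n^2\delta^{-1}\{\psi_{\min}-\psi_h(P_0)\}$ equal, up to $O_\prec(\tau)$,

$$
W_+=N+c_n^++\xi+a[\mathbb G],\qquad W_-=N+c_n^-+nT'. \tag{11}
$$

Here $T'$ is standard with quadratic kernel $-2z\sigma_2/\delta$, and
$$
c_n^\pm=n^2\delta^{-1}\{-\psi_k(P_0)\pm z\sigma_0\tau+O(\tau^2)\}
$$
are deterministic. Replacing $a$ by $0$ changes $c_n^+$ by $O(1)$.

Put $\lambda_n=n^{3/2}\sigma_0/\delta$. Then $N=n^2\psi_k(P_0)/\delta+\lambda_nT^0$, where
$$
T^0=\sigma_0^{-1}\{2g_k[\mathbb G]+\tau k[\mathbb G]\}.
$$
Consequently $W_\pm=\lambda_n(T_\pm-x_n^\pm)$, where $x_n^\pm\to\mp z$ and the $T_\pm$ are standard, with the same leading term and quadratic kernel as $T^0$. Lemma 9 applies with $u_n=\omega/\lambda_n$. In particular,

$$
E\chi(W_\pm/\omega)\asymp\omega n^{-3/2},\qquad P(|W_\pm|\le2\omega)=O(\omega n^{-3/2}). \tag{12}
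$$

#### 6.2.2 The upper endpoint retains the lattice

We show that there is a finite set of functions such that, for each large $n$, one of them can serve as $a$ with
$$
|Ew(W_+)|\ge c\,\omega n^{-3/2}.
$$

Let $W_+^0$ be $W_+$ for $a=0$, and define the expectation
$$
\tilde E_nY=\frac{E[Y\chi(W_+^0/\omega)]}{E\chi(W_+^0/\omega)}.
$$
For a fixed polynomial statistic $I$ of degree at most three, Lemma 9 gives $\tilde E_nI^2\to\pi_{I^2}(-z)$. The same lemma shows that $\pi_{I^2}\ge0$ everywhere. Since all norms on polynomials of degree at most six are equivalent,

$$
\lim\tilde E_nI^2\le C_z\int\pi_{I^2}\Phi'=C_z\lim EI^2. \tag{13}
$$

Next we approximate $\xi$ by a polynomial in linear statistics, as in Rubin and Vitale (1980). Let $K$ be bounded, symmetric and centered, with $l\le3$ variables. Separating repeated indices gives
$$
K[\mathbb G]=n^{-l/2}\sum_{\text{distinct}}K(X_{i_1},\dots,X_{i_l})+I'+o_{L^2}(1),
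$$
where $I'$ is a fixed polynomial statistic of degree $l-2$, absent when $l=1$. The first term has second moment at most $l!\,\|K\|_2^2$. Sums of products of centered trigonometric polynomials are $L^2$-dense among centered kernels.

Working downward in degree, we therefore find centered trigonometric polynomials $a_1,\dots,a_m$ and a real polynomial $q$ of degree at most three that make $\lim E\{\xi-q(Z)\}^2$ as small as we wish, where $Z=(a_j[\mathbb G])_{j\le m}$. By (13), we may arrange that for large $n$,
$$
\tilde E_n\big|e^{2\pi i\xi}-e^{2\pi iq(Z)}\big|\le\tfrac14 .
$$

Also by (13), $Z$ is tight under $\tilde E_n$. Extend $e^{2\pi iq}$ from a large cube to a continuous periodic function bounded by one, and take a Fejér mean. This gives a fixed trigonometric polynomial $F$ on $\mathbb R^m$ with
$$
\tilde E_n\big|e^{2\pi iq(Z)}-F(Z)\big|\le\tfrac14
$$
for large $n$. It follows that $|\tilde E_n[e^{2\pi i\xi}\overline{F(Z)}]|\ge1/2$.

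Now $\overline{F(Z)}$ is a fixed finite linear combination of terms $e^{2\pi ia[\mathbb G]}$. So for each large $n$, one of these finitely many functions $a$ satisfies
$$
\big|\tilde E_ne^{2\pi i(\xi+a[\mathbb G])}\big|\ge c .
$$
We use this $a$ from now on. Since $N$ is an integer, (11) and (12) give $|E[e^{2\pi iW_+}\chi(W_+^0/\omega)]|\ge c\,\omega n^{-3/2}$. Finally, $W_+-W_+^0=O_\prec(1)$. By (12), replacing $W_+^0$ by $W_+$ inside $\chi$ costs $o(\omega n^{-3/2})$, which proves the claim.

#### 6.2.3 The lower endpoint does not

We show that $Ew(W_-)=O(n^{-2})$. By Fourier inversion of $\chi$ and the rapid decay of its transform, it suffices to bound $Ee^{i(2\pi+\vartheta)W_-}$ uniformly for $|\vartheta|\le n^{-1/16}$.

Modulo $2\pi$ and a deterministic constant,
$$
(2\pi+\vartheta)W_-\equiv\vartheta\lambda_nT^0+(2\pi+\vartheta)nT'=t\,\tilde T,\qquad t=|\vartheta|\lambda_n+(2\pi+\vartheta)n .
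$$
Here $n\le t\le Cn^{23/16}$, and $\tilde T$ is a convex combination of $T'$ and one of $\pm T^0$.

By (10) and the definition of a lattice kernel, the quadratic kernel of every such combination has infinite rank. These kernels form a compact family, so each singular value is bounded away from zero on it. Part 2 of Lemma 8, with $\epsilon=1/20$, gives the required bound.

#### 6.2.4 Moving the target across the lattice

For $|s|\le\omega$, define the regular kernel
$$
h_{n,a,s}(x,y)=h_{n,a}(x,y)-\frac{\delta s}{n}\,1\{x^{(1)}=y^{(1)}\},
$$
and let $h\in\mathcal H$ satisfy $\sup|h-h_{n,a,s}|\le n^{-3}$. The first coordinates of the observations are almost surely distinct. Every feasible $L$ has $\sum L_i^2=n+O(1)$, by (15) below. Hence
$$
\psi_h(\hat PL)=\psi_{h_{n,a}}(\hat PL)-\delta sn^{-2}+O(\omega n^{-3}),\qquad\psi_h(P_0)=\psi_k(P_0)+O(n^{-3}).
$$
The radii assigned to $h$ and $h_{n,a}$ differ by $O_\prec(\omega n^{-2})$. By Lemma 6, this changes the endpoints by $O_\prec(\omega n^{-5/2})$. The rescaled endpoints for $h$ are therefore $W_\pm-s+O_\prec(n^{-3/8})$, uniformly in $s$ and $h$.

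It follows that the coverage for $h$ differs from
$$
H(s)=P(W_+\ge s)-P(W_->s)
$$
by at most
$$
e(s)=P(|W_+-s|\le n^{-1/4})+P(|W_--s|\le n^{-1/4})+n^{-2}.
$$
By Fubini's theorem and (12), $\int_{-\omega}^\omega e(s)\,ds=o(\omega n^{-3/2})$.

Since $w$ has compact support,
$$
\int\{H(s)-(1-\alpha)\}\,w'(s)\,ds=Ew(W_+)-Ew(W_-).
$$
By Sections 6.2.2 and 6.2.3, the right side has modulus at least $c\,\omega n^{-3/2}$. The function $w'$ is uniformly bounded and supported in $[-\omega,\omega]$. Therefore
$$
\int_{-\omega}^\omega\big\{|H(s)-(1-\alpha)|-e(s)\big\}\,ds\ge c'\omega n^{-3/2}.
$$
For some $s$, the integrand is at least $c'n^{-3/2}/2$. The kernel $h_n=h_{n,a,s}$ has the required property. ∎

### 6.3 Proof of Theorem 5

Part (a) is Proposition 3 with $k=h_0$.

For part (b) we use a gliding hump construction. Start with $h^{[0]}=h_0$ and $n_0=1$. Given a regular $h^{[i-1]}$, let $\eta_i=2^{-i-1}\min(\rho,n_{i-1}^{-3})$. By Lemma 10, choose a lattice kernel $k$ with $\|k-h^{[i-1]}\|_*\le\eta_i/2$, and let $c_i$ be its constant in Proposition 3. Then choose $n_i>n_{i-1}$ so large that the proposition applies, that $\gamma_{n_i}\le c_i$, and that the resulting kernel $h^{[i]}=h_{n_i}$ satisfies $\|h^{[i]}-k\|_*\le\eta_i/2$.

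All these kernels stay within $\rho/2$ of $h_0$, and they converge in $\|\cdot\|_*$ to some $h\in\mathcal H$. For each $i$,
$$
\sup|h-h^{[i]}|\le\sum_{j>i}\eta_j\le n_i^{-3}.
$$
Hence $\mathcal E_{n_i}(h)\ge c_in_i^{-3/2}\ge\gamma_{n_i}n_i^{-3/2}$. ∎

## Appendix A. Verification of the Examples in Section 3.1

We first record two elementary bounds. For $B\subset\{1,\dots,n\}$, let $\mathbb G_B=n^{-1/2}\sum_{i\in B}(\delta_{X_i}-P_0)$. If $K$ is admissible and any two of $B_1,\dots,B_l$ are equal or disjoint, then for every $q$,

$$
\Big\|\int K\,d\mathbb G_{B_1}\cdots d\mathbb G_{B_l}\Big\|_q\le C_q\prod_{j=1}^l(|B_j|/n)^{1/2}. \tag{14}
$$

To see this, center $K$ and expand an even power $q$. A term has zero expectation unless every index in it occurs at least twice. At most $C\prod_j|B_j|^{q/2}$ terms remain, and each is bounded by Hölder's inequality.

Next, Assumption 1 gives $\phi(x)\ge c\min\{(x-1)^2,|x-1|\}$. Hence every $L$ that is feasible with $r\le2z$ satisfies

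$$
\sum_i(L_i-1)^2\le C,\qquad\hat E|L-1|\le Cn^{-1/2}. \tag{15}
$$

**Proof of Proposition 1.** The von Mises expansion of $\psi$ is finite and exact. In its $j$th term, write $\hat PL-P_0=\hat P(L-1)+n^{-1/2}\mathbb G$. Fix some arguments of $IF_j$ at sample points and integrate the others against $\mathbb G$. The count used for (14) shows that the result has bounded moments, so its maximum over the sample points is $O_\prec(1)$. By (15), the $j$th term is $O_\prec(n^{-j/2})$ uniformly in $L$. This gives Assumption 2.

Each integral in a moment functional is a polynomial in $Q$ with admissible kernels. At $Q=P_0+n^{-1/2}\mathbb G$ it therefore has an exact finite expansion of the form (5). Taylor's formula in these finitely many quantities, together with (14), proves (5). ∎

**Proof of Proposition 2.** Assumption 2 holds exactly, with the bounded kernels
$$
IF_1=2\{g_h-\psi_h(P_0)\},\qquad IF_2(x,y)=2\{h(x,y)-g_h(x)-g_h(y)+\psi_h(P_0)\}.
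$$
Since $g_{h_0}(x)=x^{(1)}$, the function $g_h$ increases in the first coordinate with slope at least $1/2$. Thus $g_h(X_1)$ has a density bounded by $2$ on $[-1,2]$, which gives Assumption 3 with a common constant.

The kernel $h_0$ has infinite rank, and replacing $h_0$ by $h$ changes $IF_2$ by at most $2\rho$ in operator norm. So $s_{p_*}(IF_2)$ is bounded away from zero when $\rho$ is small.

For (4), take $M=p_*$ and $\rho\le1/(4M)$. For $\mathbf y=(y_1,\dots,y_M)$, let $H_{\mathbf y}=\sum_jh(\cdot,y_j)$. Let $d$ be the largest gap between corresponding order statistics of the first coordinates of $\mathbf y$ and $\mathbf y'$. For $h=h_0$, the function $H_{\mathbf y}-H_{\mathbf y'}$ is a nonzero integer on a set of measure at least $d$. For general $h\in\mathcal H$, its absolute value on that set is at least $1-2M\rho\ge1/2$.

Thus $\|H_{\mathbf y}-H_{\mathbf y'}\|_2\le2u$ forces $d\le16u^2$. Consequently, for every $f$,
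$$
P\big(\|H_{(X_1,\dots,X_M)}-f\|_2\le u\big)\le M!\,(32u^2)^M .
$$
The sum in (4) differs from $2H_{(X_1,\dots,X_M)}$ by a fixed function and a bounded random constant. Covering the range of this constant by $O(1/u)$ intervals gives (4) with exponent $2M-1\ge p_*$. ∎

## Appendix B. Proofs of Technical Results

**Proof of Lemma 6.** Put $t=r/\sqrt n$ for the maximum and $t=-r/\sqrt n$ for the minimum. An optimizer exists by compactness. Write it as $L=1+tu$, so that $\hat Eu=0$ and, by (15), $\hat Eu^2\le C$. With influence functions taken at $\hat P$,

$$
\psi^\circ(\hat PL)=\psi^\circ(\hat P)+\sum_{j=1}^4\frac{t^j}{j!}IF_j[u\hat P]. \tag{16}
$$

The centered gradient of $n\psi^\circ(\hat PL)$ is
$$
G=\sum_{j=0}^3\frac{t^j}{j!}\int IF_{j+1}(\cdot,y)\,d(u\hat P)^{\otimes j}(y).
$$
The influence functions are $O_\prec(1)$ uniformly over sample points. Hence $G=IF_1+O_\prec(n^{-1/2})$ uniformly, and $\hat EG^2\ge\sigma^2/2$ outside a negligible event.

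The feasible set is convex, so $L$ also maximizes the linear function $L'\mapsto\operatorname{sgn}(t)\hat E[GL']$ on it. By Slater's condition, there are $\lambda\ge0$ and $\beta$ such that each $L_i$ maximizes
$$
x\mapsto\operatorname{sgn}(t)(G_i-\beta)x-\lambda\phi(x)
$$
on the domain of $\phi$. Some $L_i$ is at least $1$ and some is at most $1$, so $\beta$ lies between the smallest and largest $G_i$.

By (15), all but boundedly many indices have $|L_i-1|\le1/2$. For these indices, $|G_i-\beta|\le C\lambda|L_i-1|$. Summing squares gives $\lambda\ge c\sqrt n$. Therefore the divergence constraint is active, $\max_i|u_i|=O_\prec(1)$, and $\phi'(1+tu)/t$ is a positive multiple of $G-\beta$.

Define $v$ and $v'$ by
$$
\phi'(1+tu)/t=u+tv,\qquad2\phi(1+tu)/t^2=u^2+tv'.
$$
Both are polynomials in $(t,u)$ up to $O_\prec(n^{-2})$. With $\bar v=v-\hat Ev$, the vector $u+t\bar v$ is a positive multiple of $G$. The active constraint reads $\hat Eu^2=1-t\hat Ev'$. Together these give
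$$
u=\frac{G}{(\hat EG^2)^{1/2}}\Big\{1+t\hat E(2u\bar v+t\bar v^2-v')\Big\}^{1/2}-t\bar v .
$$

Every occurrence of $u$ on the right carries a factor $t$. Repeated substitution and Taylor expansion thus give $u=\sum_{j=0}^3t^ju_j+O_\prec(n^{-2})$, with $u_0=IF_1/\sigma(\hat P)$. Each $u_j$ is built from influence functions and $1/\sigma(\hat P)$ by sums, products, and integration over new variables. Substituting in (16) proves the lemma. All bounds hold on events that do not depend on $r$. ∎

**Proof of Lemma 7.** Center $K$, and let $f(s)=Ee^{isg(X_1)}$. Expanding $\log f$ gives, for $|t|\le n^{1/10}$,
$$
f(t/\sqrt n)^n=e^{-t^2/2}\Big\{1+\sum_{j=1}^3n^{-j/2}\tilde Q_j(it)+O\big(n^{-2}|t|(1+|t|)^C\big)\Big\},
$$
where $\tilde Q_j$ has the parity of $j$. This is the case $l=0$.

In general, group the terms of $K[\mathbb G]$ by the partition $\pi$ of $\{1,\dots,l\}$ that records equal indices. Let $K_\pi$ be the corresponding restriction of $K$. A partition with $m$ blocks contributes
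$$
n^{-l/2}\,n(n-1)\cdots(n-m+1)\,f(t/\sqrt n)^n\,M_\pi(t/\sqrt n),
$$
where
$$
M_\pi(s)=f(s)^{-m}E\big[K_\pi(X_1,\dots,X_m)e^{is\sum_{i\le m}g(X_i)}\big].
$$
The function $M_\pi$ is smooth near zero. If $\pi$ has $m_1$ singletons, centering shows that $M_\pi(s)=O(|s|^{m_1})$. Since $2m-m_1\le l$, Taylor expansion produces no positive power of $n$, and the term of order $n^0$ has degree at most $l$ in $t$. Each resulting monomial $n^{-j/2}(it)^d$ has $d\equiv l+j\pmod2$. ∎

**Proof of Lemma 8.** In each range we write $tT=\Theta+\Delta$, with $\|\Delta\|_q=O(n^{-1/10})$ for all $q$. Expanding $e^{i\Delta}$ to order $\lceil10D\rceil$ leaves an error $O(n^{-D})$.

The resulting products $I\Delta^j$ are sums of terms that each depend on at most $\kappa$ observations, and whose $L^1$ norms sum to $O(n^\kappa)$. Here $\kappa$ depends only on $D$ and the degrees. It therefore suffices to bound the conditional expectation of $e^{i\Theta}$, given any $\kappa$ observations, by $O(n^{-\kappa-D})$.

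*Part 1.* Take a block $B$ of size $m=\lceil n^{1/10}\max(1,n/t^2)\rceil$, and split $\mathbb G=\mathbb G_B+\mathbb G_{B^c}$. Let $\Delta$ collect the terms of $t(T-S)$ that contain $\mathbb G_B$. By (14), $\|\Delta\|_q\le C|t|\sqrt m/n=O(n^{-1/5})$. The block enters $\Theta$ only through $tg[\mathbb G_B]$. So the conditional expectation has modulus at most
$$
\big|Ee^{itg(X_1)/\sqrt n}\big|^{m-\kappa}\le\exp(-cn^{1/10}).
$$

*Symmetrization for parts 2 and 3.* Let $\theta=2tn^{-3/2}$, and take disjoint blocks $B_1,B_2$ of sizes $m_1+\kappa$ and $m_2+\kappa$. Let $\Delta$ collect the terms of $t(n^{-1}T_2+n^{-3/2}T_3)$ that involve both blocks. By (14),
$$
\|\Delta\|_q\le C|\theta|\sqrt{m_1m_2/n}.
$$
The only term of $\Theta$ that involves both blocks is $\theta\sum_{i\in B_1,j\in B_2}K(X_i,X_j)$.

Condition on all observations except $m_1$ in $B_1$ and $m_2$ in $B_2$, chosen to avoid the given $\kappa$. Apply the Cauchy–Schwarz inequality in the first group of free variables. The squared modulus of the conditional expectation is then at most
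$$
E\Big|\int e^{i\theta Z}dP_0\Big|^{m_1},\qquad Z=\sum_{j=1}^{m_2}\{K(\cdot,Y_j)-K(\cdot,Y_j')\},
$$
where the $Y_j,Y'_j$ are i.i.d. from $P_0$. Since $\int Z\,dP_0=0$,

$$
\Big|\int e^{i\theta Z}dP_0\Big|^2\le1-\theta^2\|Z\|_{L^2(P_0)}^2+\theta^4\|Z\|_{L^4(P_0)}^4 . \tag{17}
$$

*Part 2.* Take $m_1=m_2=m=\lceil|\theta|^{-9/8}\rceil$. Then $cn^\epsilon\le m\le Cn^{27/32}$ and $\|\Delta\|_q=O(n^{-13/32})$. Moment bounds for independent sums show that $\{\|Z\|_4^4>m^{5/2}\}$ is negligible. Off this event, if $\|Z\|_2\ge m^{4/9}$, then (17) bounds the $m$th power by $\exp(-cm^{1/9})$.

It remains to bound the probability that $\|Z\|_2<m^{4/9}$. Let $\bar Z\in\mathbb R^p$ hold the coordinates of $Z$ along the $p$ leading eigenfunctions of $K$. It is a sum of $m$ i.i.d. symmetric vectors with bounded fourth moments and covariance at least $2s_p(K)^2$ times the identity. Thus $|Ee^{is\cdot\bar Z}|\le e^{-cm|s|^2}$ for $|s|\le c$. Esseen's (1966) concentration inequality states that
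$$
P(|\bar Z|\le u)\le C_pu^p\int_{|s|\le1/u}|Ee^{is\cdot\bar Z}|\,ds .
$$
At $u=m^{4/9}$ this is $O(m^{-p/18})$, which suffices for large $p$.

*Part 3.* Take $m_1=\lceil\sqrt n\rceil$ and $m_2=M$, so that $\|\Delta\|_q=O(n^{-1/4})$. Choose $c$ so that $|\theta|\sup|Z|\le1/2$. We also have $|\theta|\ge n^{-1/10}$. If $\|Z\|_2\ge n^{-1/10}$, then (17) bounds the $m_1$th power by $\exp(-c'n^{1/10})$. Conditioning on the $Y_j'$ and using (4) shows that the complementary event has probability $O(n^{-p/10})$, which suffices for large $p$. ∎

**Proof of Lemma 9.** By Fourier inversion, the left side equals
$$
\frac1{2\pi}\int\hat\chi(u_nt)\,e^{-itx_n}E[Ie^{itT}]\,dt .
$$
The range $|t|\ge n^{23/16}$ contributes $o(1)$ by the rapid decay of $\hat\chi$. The range $n^{1/10}\le|t|\le n^{23/16}$ contributes $o(1)$ by Lemma 8. On the remaining range, Lemma 7 and (6) show that $E[Ie^{itT}]$ converges in $L^1(dt)$ to $e^{-t^2/2}Q_0(it)$, where $\deg Q_0\le l$ and $Q_0(0)=\lim EI$. This limit is the Fourier transform of $\pi_I\Phi'$ for a polynomial $\pi_I$ of the same degree. ∎

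**Proof of Lemma 10.** The kernel $h_0$ is regular, integer valued and of infinite rank. Where $x^{(1)},y^{(1)}<1/2$, we have $h_0=0$ and $h_0^*=\min(x^{(1)},y^{(1)})$, which has infinite rank there. So $h_0$ is a lattice kernel.

For general $h$, choose a coordinate $d>1$ on which $h$ does not depend. Choose $\delta>0$ such that $h/\delta$ is not almost everywhere an integer. Arbitrarily small choices exist: since $h$ is not almost everywhere zero, $\delta$ and $\sqrt2\,\delta$ cannot both fail. With $v=x^{(d)}+y^{(d)}$, define the randomized rounding
$$
k(x,y)=\delta\big(\lfloor h(x,y)/\delta+v\rfloor-\lfloor v\rfloor\big).
$$
Then $|k-h|\le\delta$ and $\int k\,dy^{(d)}=h$. Hence $g_k=g_h$ and $\|k-h\|_*\le\delta$. If $x$ and $x'$ differ only in the first coordinate, then
$$
\int|k(x,y)-k(x',y)|\,dy^{(d)}=|h(x,y)-h(x',y)|,
$$
so $k$ is regular.

It remains to check the rank condition. The kernel $k$ is periodic in $v$, with Fourier coefficients
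$$
k_j=\delta\,\frac{e^{2\pi ijh/\delta}-1}{2\pi ij}\qquad(j\ne0).
$$
Two consecutive coefficients with $j\ge1$ cannot both vanish almost everywhere, so infinitely many are nonzero.

Let $H_j$ be the subspace of complex $L^2(P_0)$ consisting of functions $e^{2\pi ijx^{(d)}}f(x)$, with $f$ independent of $x^{(d)}$. The operators $k$ and $\{g_k(x)+g_k(y)\}k$ map $H_{-j}$ into $H_j$, whereas $k\circ k$ maps $H_{-j}$ into itself. If $k_j\ne0$, then $k$ is nonzero on $H_{-j}$, and by self-adjointness so is $k\circ k$.

Every nontrivial combination of $k$ and $k^*$ is therefore nonzero on $H_{-j}$ for infinitely many $j\ge1$. The images lie in the mutually orthogonal spaces $H_j\oplus H_{-j}$, so the combination has infinite rank. ∎
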